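# STATISTICS ON PLANAR SHAPE SPACES: SINGULAR DIRECTIONS OF THE INTRINSIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda$ be the Hessian of the Fréchet function at a global minimizer, for a distribution on the planar shape space of $k$-ads. If near the cut locus of this mean the distribution is at most half the uniform one, then the null space of $\Lambda$ contains no complex line, so that its rank is at least half the dimension. For distributions supported in the open ball of radius $R\le\pi/2$ about the mean, the possible nullities are exactly the integers $0\le j\le k-2$ with $j<\tan^2R$, and for $R=\pi/2$ every subspace without a complex line occurs as a null space. For triangles, the critical density at the cut locus is exactly the uniform one.

2020 *Mathematics Subject Classification.* Primary 62R30; Secondary 62E20, 62H11.

*Key words and phrases.* Intrinsic mean, shape space of k-ads, cut locus, smeariness.

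## 1. INTRODUCTION

Large sample inference for a mean shape rests on inverting a Hessian. Let $Q$ be a probability measure on Kendall's **planar shape space** $\Sigma_2^k$, $k\ge3$, which is a complex projective space of real dimension $2k-4$, with geodesic distance $d_g$. By an **intrinsic mean** of $Q$ we understand a global minimizer $\mu$ of the **Fréchet function**

$$F(p)=\int d_g^2(p,z)\,Q(dz).\tag{1.1}$$

Let $\Lambda$ be the Hessian of $F$ at $\mu$, and $\Sigma=4\,Cov(\exp_\mu^{-1}X)$, where $X$ has distribution $Q$. When $\mu$ is unique and $\Lambda$ is nonsingular, the sample mean is, under mild conditions, asymptotically normal with dispersion $\Lambda^{-1}\Sigma\Lambda^{-1}$ ([3, 9]). Bhattacharya and Bhattacharya [2] looked for a radius $R$ such that $\Lambda$ is nonsingular when $supp(Q)$ lies in the open ball $B(\mu,R)$. We ask how singular $\Lambda$ can become as the support grows past such a radius. The aim is to find (i) how many directions can be singular for a given $R$, (ii) which subspaces they can form, and (iii) how much mass near the cut locus it takes to remove all restrictions.

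Denote by $\sigma$ the uniform probability measure on $\Sigma_2^k$, and by $C(\mu)$ the **cut locus** of $\mu$, which consists of the points at distance $\pi/2$. For $0\le c<\infty$ consider the condition

$$Q\le c\,\sigma\ \text{ on some neighborhood of }C(\mu).\tag{$D_c$}$$

Thus $(D_0)$ says that $supp(Q)\subseteq B(\mu,\pi/2)$. A real subspace $V$ of the tangent space at $\mu$ is **totally real** if $V\cap iV=\{0\}$. Its dimension is then at most $k-2$.

By Theorem 2.2, if $(D_c)$ holds with $c<c_*=0.5205\ldots$, then $\ker\Lambda$ is totally real, whatever the value of $k$. For $c>1$ every subspace occurs (Proposition 2.6). The exact threshold thus lies in $[c_*,1]$. It equals $1$ for $k=3$ (Theorem 4.1), and we do not determine it for $k\ge4$. By Theorem 3.1, the critical support radius for $j$ singular directions is $\arctan\sqrt j$, $1\le j\le k-2$. By Theorem 3.2, the null spaces that occur under $(D_0)$ are precisely the totally real subspaces. Section 5 gives the consequences for the sample mean.

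The slow convergence caused by a singular $\Lambda$ is known as **smeariness**. Hotz and Huckemann [8] found it on the circle, where it requires the density at the antipode of the mean to be the uniform one. Theorem 4.1 is a two-dimensional counterpart of their result. Eltzner and Huckemann [6] gave examples with $\Lambda=0$ on spheres. Eltzner [5] showed that on $S^d$, $d\ge5$, this can happen with no mass near the antipode, so Theorem 2.2 has no analog on those spheres. Tran [13] and Pal [12] used fourth derivatives to exclude $\Lambda=0$ on $S^2$ and $S^3$ for rotationally symmetric densities vanishing near the antipode. For $S^2$ this is essentially the case $k=3$, $c=0$ of Theorem 2.2. When $c>0$ fourth derivatives need not exist, and we use global minimality instead.

Pal [12] also found sharp support radii for local means on spheres. His hemisphere threshold corresponds to $k=3$, $j=1$ in Theorem 3.1. Tran, Eltzner and Huckemann [14] produced a singular direction on a class of manifolds which includes $\Sigma_2^k$. Our examples borrow from [6, 14] the device of balancing an atom at the mean against distant mass.

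The geometry of $\Sigma_2^k$ is described in Kendall [10], and the harmonic analysis we need in Helgason [7].

## 2. THE HESSIAN AND THE CUT LOCUS

Put $m=k-2$. Points of $\Sigma_2^k=\mathbb CP^m$ are represented by unit vectors $p=(p_0,p')\in\mathbb C\times\mathbb C^m$, and $\cos d_g(p,z)=|\langle p,z\rangle|$. We take $\mu=(1,0)$. Its tangent space is $\mathbb C^m$ with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$, and $\exp_\mu(ru)=(\cos r,u\sin r)$ for $|u|=1$. Fréchet functions of finite measures are also defined by (1.1). Normalizing a measure changes neither its means nor $\ker\Lambda$.

We have $d_g^2(p,z)=g(|\langle p,z\rangle|^2)$, where $g(t)=\arccos^2\sqrt t$ is smooth on $(0,1]$ and

$$g'(\cos^2r)=-\frac{2r}{\sin2r},\qquad g''(\cos^2r)=\frac{2(\sin2r-2r\cos2r)}{\sin^32r}.\tag{2.1}$$

Hence $-t^{1/2}g'(t)$ and $t^{3/2}g''(t)$ lie between positive constants on $(0,1]$. In particular $g$ is convex.

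**Proposition 2.1.** *Under $(D_c)$, $F$ is $C^2$ near $\mu$ and may be differentiated twice under the integral sign. Writing $X=\exp_\mu(ru)$ with $|u|=1$,*

$$\Lambda(v,v)=2E\left[r\cot r\,|v|^2+(1-r\cot r)(\mathrm{Re}\langle v,u\rangle)^2-r\tan r\,(\mathrm{Im}\langle v,u\rangle)^2\right].\tag{2.2}$$

*Proof.* The part of $Q$ away from $C(\mu)$ contributes a function that is smooth near $\mu$. The remaining part has a bounded density. By (2.1), $d_g^2(\cdot,z)$ has a bounded gradient, and its Hessian at $p$ is $O(|\langle p,z\rangle|^{-1})$. The same bounds hold uniformly for the smooth kernels $g(\epsilon+(1-\epsilon)|\langle p,z\rangle|^2)$. Since $\int|\langle p,z\rangle|^{-3/2}\sigma(dz)$ is finite and independent of $p$, these Hessians are uniformly integrable. Letting $\epsilon\to0$ proves the first assertion.

If $|v|=1$, then along $p=\exp_\mu(sv)$,

$$|\langle p,X\rangle|^2=\cos^2r+s\sin2r\,\mathrm{Re}\langle v,u\rangle+s^2\left(\sin^2r\,|\langle v,u\rangle|^2-\cos^2r\right)+O(s^3).$$

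Together with (2.1), this gives (2.2). □

*Remark 2.1.* The bracket in (2.2) has the classical eigenvalues $1$, $2r\cot2r$ and $r\cot r$. In [2, (3.9)] its last two terms are printed with the opposite signs, and the choice $v=u$ shows this to be an error. It is the source of the radius $R\approx0.371\pi$, $\tan R=2R$, in [2, Theorem 3.1]. That theorem also has the standing hypothesis that $supp(Q)$ lies in some ball of radius $\pi/4$, under which its conclusion holds by Afsari [1]. Without that hypothesis, Theorem 3.1 below shows that this radius allows up to $\min\{5,k-2\}$ singular directions.

Define

$$c_*=\frac1\pi\left(\frac{\pi^2}4+1-\int_0^{\pi/2}\frac{r}{\sin r}\,dr\right)=0.5205\ldots,$$

the integral being twice Catalan's constant.

**Theorem 2.2.** *Suppose $\mu$ is an intrinsic mean of $Q$ and $(D_c)$ holds with $c<c_*$. Then*

$$\Lambda(v,v)+\Lambda(iv,iv)>0\quad\text{for all }v\ne0.$$

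*Thus $\ker\Lambda$ is totally real, and $\Lambda$ has rank at least $k-2$.*

The proof needs two lemmas. The first decomposes $G(y)=\pi^2/4-\arccos^2y$ into square roots.

**Lemma 2.3.** *There is a positive measure $\eta$ on $(0,\infty)$, of mass $\pi$, such that for $0\le y\le1$,*

$$G(y)=\int\left(y+s-\sqrt{y^2+s^2}\right)\eta(ds),\tag{2.3}$$

$$J(y):=G(y)-\int\frac{sy^2}{y^2+s^2}\,\eta(ds)\ \ge\ \frac{4c_*}\pi G(y)\ \ge\ \pi c_*y.\tag{2.4}$$

*Proof.* For $0<y<1$ we have the elementary integrals

$$G'(y)=\frac{2\arccos y}{\sqrt{1-y^2}}=\int_0^\infty\frac{2y\,d\xi}{(y^2+\xi^2)\sqrt{1+\xi^2}}=\int_0^\infty\frac{2\,dt}{\cosh t+y}.\tag{2.5}$$

The function $S(s)=2\int_0^{\pi/2}(1+s^2\sin^2\phi)^{-1/2}d\phi$ decreases from $\pi$ to $0$. Define $\eta$ by $\eta((s,\infty))=S(s)$. The right side of (2.3) is then $\int_0^\infty S(s)(1-s/\sqrt{y^2+s^2})\,ds$. It vanishes at $y=0$. With $(\xi,\xi')=(s\sin\phi,s\cos\phi)$, its derivative is

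$$\int_0^\infty\frac{S(s)\,sy\,ds}{(y^2+s^2)^{3/2}}=\int_0^\infty\!\!\int_0^\infty\frac{2y\,d\xi'\,d\xi}{(y^2+\xi^2+\xi'^2)^{3/2}\sqrt{1+\xi^2}}=G'(y).$$

This proves (2.3).

Let $M(y)$ be the integral in (2.4). Integration by parts and (2.5) give

$$M(y)=-y^2\frac d{dy}\int_0^\infty\frac{yS(s)\,ds}{y^2+s^2}=-y^2\frac d{dy}\int_0^{\pi/2}G'(y\sin\phi)\,d\phi=y\int_0^{\pi/2}q(y\sin\phi)\,d\phi,$$

where $q(y)=-yG''(y)=\int_0^\infty2y(\cosh t+y)^{-2}dt$. Since $q$ increases on $[0,1]$, we have $M(y)\le M(1)y$. Another integration by parts gives

$$M(1)=\int_0^{\pi/2}\frac{2\cos r\,(\sin r-r\cos r)}{\sin^3r}\,dr=\int_0^{\pi/2}\frac{r\,dr}{\sin r}-1=\frac{\pi^2}4-\pi c_*.$$

Finally, $G$ is concave by (2.5), so $G(y)\ge\pi^2y/4$. These facts yield (2.4). □

Next consider the projective line of points $p_w=(1,w,0,\dots,0)/\sqrt{1+|w|^2}$, $w\in\mathbb C$. For a function $\varphi$, let $\Delta\varphi$ denote the Laplacian of $w\mapsto\varphi(p_w)$ at $w=0$. For $\tau>0$ set

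$$W_\tau(dw)=\frac3{2\pi}\,\frac{(1+|w|^2)^{1/2}}{(\tau^2+|w|^2)^{5/2}}\,dw,\qquad L_\tau\varphi=\int\big(\varphi(p_w)-\varphi(\mu)\big)W_\tau(dw)-\frac{\Delta\varphi}{2\tau},$$

where $dw$ is Lebesgue measure. Apart from the factor $\tau^{-3}(1+|w|^2)^{1/2}$, $W_\tau$ is the Poisson kernel associated with $(-\Delta)^{3/2}$ in the plane (cf. [4]).

For $z\notin C(\mu)$ write $x=|z_0|$, $b=|z_1|$, $h_z(p)=G(|\langle p,z\rangle|)$ and

$$K_\tau(z)=\tau^{-3}\left(x+\frac{\tau^2b^2}{2x}-\sqrt{x^2+\tau^2b^2}\right),\quad\text{so that}\quad0\le K_\tau\le\frac{\tau b^4}{8x^3}.\tag{2.6}$$

Let $\bar x=\int|z_0|\,\sigma(dz)$.

**Lemma 2.4.** *For every $\tau>0$ we have $\int K_\tau\,d\sigma=\bar x/(1+\tau)$, and for $z\notin C(\mu)$,*

$$J_\tau(z):=L_\tau h_z+\pi K_\tau(z)\ \ge\ \frac{J(x)}{1+\tau}.\tag{2.7}$$

*Proof.* Let $H\neq0$ be a nonnegative Hermitian $2\times2$ matrix, and regard $p_w$ as a vector in $\mathbb C^2$. We claim that

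$$\tau^3\int\sqrt{p_w^*Hp_w}\;W_\tau(dw)=\Psi(T,D):=\frac{T+\sqrt D}{(T+2\sqrt D)^{1/2}},\tag{2.8}$$

where $T=H_{00}+\tau^2H_{11}$ and $D=\tau^2\det H$ are the trace and determinant of $H_\tau=\mathrm{diag}(1,\tau)\,H\,\mathrm{diag}(1,\tau)$. Indeed, the substitution $w=\tau\zeta$ turns the left side into $\frac32E\sqrt{U^*H_\tau U}$, with $U$ uniform on $\mathbb CP^1$. If $\alpha^2,\beta^2$ are the eigenvalues of $H_\tau$, this equals

$$\frac32\int_0^1\sqrt{\alpha^2t+\beta^2(1-t)}\,dt=\frac{\alpha^2+\alpha\beta+\beta^2}{\alpha+\beta},$$

as claimed. In particular $\tau^3W_\tau(\mathbb C)=1+\tau^2/(1+\tau)$.

For $s\ge0$ let $\varphi_s(p)=(|\langle p,z\rangle|^2+s^2)^{1/2}$ and $A=x^2+s^2$. A Taylor expansion and (2.8) give

$$\frac{\Delta\varphi_s}2=-\frac{x^2}{\sqrt A}+b^2\left(\frac1{2A^{1/2}}+\frac{s^2}{2A^{3/2}}\right),$$

$$\tau^3L_\tau\varphi_s=\Psi\big(A+\tau^2(b^2+s^2),\ \tau^2s^2(A+b^2)\big)-\sqrt A\left(1+\frac{\tau^2}{1+\tau}\right)-\tau^2\frac{\Delta\varphi_s}2 .$$

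For $s=0$ this reads

$$L_\tau\varphi_0=\frac x{1+\tau}-K_\tau(z).\tag{2.9}$$

The $\sigma$-average of $\varphi_0(p)$ over $z$ does not depend on $p$, and may be differentiated under the integral sign as in Proposition 2.1. So the average of (2.9) is zero, which is the first assertion.

For $s>0$, note that $T\ge A$ and

$$\Psi_T=\frac{T+3\sqrt D}{2(T+2\sqrt D)^{3/2}}\le\frac1{2T^{1/2}},\qquad\Psi_D=\frac1{2(T+2\sqrt D)^{3/2}}\le\frac1{2T^{3/2}}.$$

Hence $L_\tau\varphi_s$ is nonincreasing in $b^2$ for fixed $x$. Evaluating it at $b=0$,

$$L_\tau\varphi_s\le\frac{\sqrt A}{1+\tau}-\frac{s^3}{\sqrt A(\sqrt A+\tau s)}\le\frac{\sqrt A-s^3/A}{1+\tau}.\tag{2.10}$$

The integrand of (2.3) is bounded, and so are its derivatives near $y=x$, uniformly in $s$. Therefore $L_\tau h_z=\int(L_\tau\varphi_0-L_\tau\varphi_s)\,\eta(ds)$. Now (2.7) follows from (2.9), (2.10) and the identity $s^3/A=s-sx^2/A$. □

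*Proof of Theorem 2.2.* After scaling and a unitary change of coordinates, $v=(1,0,\dots,0)$. Put $\lambda=\Lambda(v,v)+\Lambda(iv,iv)=\Delta F\ge0$. Since $Eh_X=\pi^2/4-F$, taking expectations in the definition of $J_\tau$ gives

$$\frac\lambda{2\tau}+\pi EK_\tau(X)=\int\big(F(p_w)-F(\mu)\big)W_\tau(dw)+EJ_\tau(X).\tag{2.11}$$

The integral is nonnegative because $\mu$ is a global minimizer. For the same reason $F(\mu)\le\int F\,d\sigma$, that is, $EG(|X_0|)\ge\int G(|z_0|)\,\sigma(dz)$. By (2.4) and (2.7), it follows that

$$EJ_\tau(X)\ge\frac{\pi c_*\bar x}{1+\tau}.$$

On the other hand, $(D_c)$, (2.6) and Lemma 2.4 give

$$EK_\tau(X)\le c\,\bar x+O(\tau).\tag{2.12}$$

If $\lambda=0$, letting $\tau\to0$ in (2.11) yields $c\ge c_*$, a contradiction. □

**Corollary 2.5.** *If $\mu$ is an intrinsic mean of $Q$ and $supp(Q)\subseteq B(\mu,R)$, $R<\pi/2$, then at least $k-2$ eigenvalues of $\Lambda$ are no smaller than $\frac15\cos^3R$.*

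*Proof.* Let $\epsilon=\cos R$, and evaluate $x,b$ at $z=X$. By (2.2),

$$0\le\frac\lambda2=E\left[2r\cot r-\frac{r-\sin r\cos r}{\sin^3r}\cdot\frac{b^2}x\right]\le\pi Ex-\frac23E\frac{b^2}x .$$

So (2.6) gives $EK_\tau\le3\pi\tau Ex/(16\epsilon^2)$. Taking $\tau=\epsilon^2/3$ in (2.11),

$$\lambda\ge\frac{2\epsilon^2}3\left(\frac{3\pi c_*}4-\frac{\pi^2}{16}\right)Ex\ge\frac25\epsilon^3.$$

This holds for every unit vector $v$. The assertion follows, because every real subspace of dimension $m+1$ contains a complex line. □

**Proposition 2.6.** *For every $c>1$ and every real subspace $V\subseteq\mathbb C^m$, there is a probability measure $Q\le c\,\sigma$, with smooth density and unique intrinsic mean $\mu$, such that $\ker\Lambda=V$.*

*Proof.* Let $\mathcal P$ be the space of real functions on $\mathbb CP^m$ given by polynomials of bidegree $(2,2)$ in $(p,\bar p)$. It is the sum of the eigenspaces of the Laplacian of degrees $l=0,1,2$. Let $\mathcal Ff$ be the Fréchet function of $f\sigma$. By the Funk–Hecke formula, and Rodrigues' formula for the Jacobi polynomials $P_l^{(m-1,0)}$, $\mathcal F$ acts on the $l$-th eigenspace as a nonzero multiple of

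$$\int_0^1g^{(l)}(t)\,t^l(1-t)^{l+m-1}dt.$$

None of $g,g',g''$ changes sign, so $\mathcal F$ is invertible on $\mathcal P$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. The function $\Phi(p)=|p'|^4+|\Pi(\bar p_0p')|^2$ belongs to $\mathcal P$ and vanishes only at $\mu$, where its Hessian has null space $V$. Take $Q$ proportional to $(1+\epsilon\mathcal F^{-1}\Phi)\sigma$, with $\epsilon>0$ small. □

## 3. NULL SPACES AND SUPPORT

We now turn to distributions whose support misses the cut locus. Interpret $\tan^2(\pi/2)$ as $\infty$.

**Theorem 3.1.** *Let $0<R\le\pi/2$, and let $j\ge0$ be an integer. There is a $Q$ with intrinsic mean $\mu$, $supp(Q)\subseteq B(\mu,R)$ and $\dim\ker\Lambda=j$ if and only if*

$$j\le k-2\quad\text{and}\quad j<\tan^2R.\tag{3.1}$$

*In that case $Q$ may be chosen with a smooth density and with $\mu$ as its unique intrinsic mean.*

*Proof.* The bound $j\le k-2$ follows from Theorem 2.2. Sum (2.2) over an orthonormal basis $v_1,\dots,v_j$ of $\ker\Lambda$. Bessel's inequality gives $\sum_a(\mathrm{Im}\langle v_a,u\rangle)^2\le1$, so that

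$$0\ge E\left[r\cot r\,(j-\tan^2r)\right].$$

As $r<R$ almost surely, this forces $j<\tan^2R$.

Conversely, assume (3.1) with $j\ge1$. Fix $r<R$ with $\tan^2r>j$. Let $U$ be uniform on the unit sphere of $V=\mathbb R^j\subseteq\mathbb C^j\subseteq\mathbb C^m$, and let $\nu$ be the distribution of $(\cos r,iU\sin r)$. Put

$$Q_\beta=\nu+\beta\delta_\mu,\qquad\beta_0=\frac{r\tan r}j-r\cot r>0.$$

For every $p$,

$$\int|\langle p,z\rangle|^2\nu(dz)\le\cos^2r+\left(\frac{\sin^2r}j-\cos^2r\right)|p'|^2.$$

Now $g$ lies above its tangent at $\cos^2r$, whose slope is $-r/(\sin r\cos r)$. Hence the Fréchet function of $Q_{\beta_0}$ satisfies

$$F(p)-F(\mu)\ge\beta_0(d^2-\sin^2d),\qquad d=d_g(p,\mu).\tag{3.2}$$

So $\mu$ is its unique mean. Let $v''$ be the projection of $v$ onto $\mathbb C^j$. By (2.2),

$$\frac j2\Lambda(v,v)=r\tan r\,\big(|v|^2-|\mathrm{Re}\,v''|^2\big)+(1-r\cot r)|\mathrm{Im}\,v''|^2,$$

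whose null space is $V$.

It remains to smooth this example. Convolve $Q_\beta$ with a smooth radial probability kernel of radius $\epsilon<R-r$. The result is invariant under $O(j)$, under complex conjugation, and under the change of sign of the last $m-j$ coordinates. The common fixed space of the last two symmetries is $V$. It follows that $\tilde F=F\circ\exp_\mu$ is even, that $\Lambda$ preserves $V$ and $V^\perp$, and that $\Lambda$ is a scalar on $V$.

As $\epsilon\to0$, the Fréchet functions converge uniformly on $\Sigma_2^k$, and with all derivatives near $\mu$. The scalar $\Lambda|_V$ is affine in $\beta$, with slope tending to $2$. It therefore vanishes at some $\beta_\epsilon\to\beta_0$. For this choice write $v=v^V+v^\perp$. Then, uniformly for small $\epsilon$,

$$\tilde F(v)-\tilde F(0)=\tfrac12\Lambda(v^\perp,v^\perp)+a|v^V|^4+O\big(|v|^3|v^\perp|+|v|^6\big).\tag{3.3}$$

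Here $\Lambda|_{V^\perp}$ is uniformly positive definite, and $a\ge\beta_0/4$ by (3.2). So (3.3) is positive on a punctured neighborhood of $0$ that does not depend on $\epsilon$. Outside that neighborhood, $F>F(\mu)$ by (3.2) and uniform convergence. Normalizing gives the required $Q$. For $j=0$, smooth $\delta_\mu$ in the same way. □

The null spaces just constructed are orthogonal to their images under $i$. If the support may come close to the cut locus, a null space can be arbitrarily close to containing a complex line.

**Theorem 3.2.** *A real subspace $V\subseteq\mathbb C^m$ equals $\ker\Lambda$ for some $Q$ with unique intrinsic mean $\mu$ and $supp(Q)\cap C(\mu)=\emptyset$ if and only if $V$ is totally real.*

*Proof.* Necessity follows from Theorem 2.2. Let $V$ be totally real, and let $u_1,\dots,u_N$ be a real orthonormal basis of $V^\perp$. The Hermitian form $B(v)=\sum_a|\langle v,u_a\rangle|^2$ vanishes exactly on $V\cap iV$, so it is positive definite. Choose $\beta>0$ such that $H_0=B-\beta|\cdot|^2$ is positive definite.

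We first construct a finite measure $Q_0$, with support disjoint from $C(\mu)$, whose Fréchet function satisfies

$$F_0(p)-F_0(\mu)\ge c_1|p'|^2,\qquad\big|F_0(p)-F_0(\mu)-H_0(p')\big|\le C_1|p'|^4\tag{3.4}$$

for all $p$, with $c_1,C_1>0$. For a Hermitian form $H$, let $f_H\in\mathcal P$ solve $\mathcal Ff_H(p)=H(p')$, as in Proposition 2.6. It is invariant under $z'\mapsto e^{i\theta}z'$. Fix $C_0>\sup|f_{H_0}|$, and consider the measures

$$(C_0+f_H)\,1_{\{|z_0|\ge\rho\}}\,\sigma.$$

By the uniform integrability in Proposition 2.1, their Fréchet functions converge in $C^2(\Sigma_2^k)$ to $H(p')$ plus a constant as $\rho\to0$. By invariance, these functions are even about $\mu$ and have Hermitian Hessians there. The map from $H$ to half this Hessian is affine and tends to the identity. So it takes the value $H_0$ at some $H_\rho\to H_0$.

For small $\rho$ the corresponding measure $Q_0$ is positive. The first inequality in (3.4) follows from the $C^2$ convergence. The second holds because $F_0$ is smooth and even near $\mu$.

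Now fix $Q_0$. For small $\epsilon>0$ put

$$z_a^\pm=\big(\epsilon,\pm\sqrt{1-\epsilon^2}\,u_a\big),\qquad\omega=\frac1{(1-\epsilon^2)|g'(\epsilon^2)|},$$

$$Q=Q_0+\Big(\beta-\frac{N\epsilon^2}{1-\epsilon^2}\Big)\delta_\mu+\frac\omega2\sum_a\big(\delta_{z_a^+}+\delta_{z_a^-}\big).$$

By (2.1), $\omega/\epsilon$ lies between positive constants. Taking $p_0\ge0$, we have

$$|\langle p,z_a^\pm\rangle|^2=\epsilon^2+t_a\pm2\epsilon\sqrt{1-\epsilon^2}\,p_0\,\mathrm{Re}\langle p',u_a\rangle,\tag{3.5}$$

where $t_a=(1-\epsilon^2)|\langle p',u_a\rangle|^2-\epsilon^2|p'|^2$. The masses were chosen so that

$$H_0(p')+\Big(\beta-\frac{N\epsilon^2}{1-\epsilon^2}\Big)|p'|^2+\omega g'(\epsilon^2)\sum_at_a=0.\tag{3.6}$$

Convexity of $g$, together with (3.4)–(3.6) and $d_g(p,\mu)\ge|p'|$, gives

$$F(p)-F(\mu)\ge-C_1|p'|^4+\omega\sum_a\big[g(\epsilon^2+t_a)-g(\epsilon^2)-g'(\epsilon^2)t_a\big].$$

Every bracket is nonnegative. When $t_a\ge0$, the lower bound on $g''$ shows that it is at least a constant times $\min\{t_a^2/\epsilon^3,\,t_a/\epsilon\}$. Since $B$ is positive definite, some $t_a$ is at least a constant times $|p'|^2$. Thus

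$$F(p)-F(\mu)\ge-C_1|p'|^4+c_2\min\{|p'|^4/\epsilon^2,\ |p'|^2\},$$

with $c_2>0$ independent of $\epsilon$. For small $\epsilon$ this is positive when $0<|p'|^2<c_2/C_1$. For the remaining $p\ne\mu$, we have $F(p)-F(\mu)\ge c_1|p'|^2-O(\epsilon)>0$. So $\mu$ is the unique mean.

Finally, by (3.5) and (3.6), the quadratic term of $F$ at $\mu$ is

$$2\omega\epsilon^2(1-\epsilon^2)g''(\epsilon^2)\sum_a(\mathrm{Re}\langle v,u_a\rangle)^2,$$

whose null space is $V$. □

## 4. APPLICATION TO THE SHAPE SPACE OF TRIANGLES

The space $\Sigma_2^3$ is a round sphere of radius $1/2$, and $C(\mu)$ is the antipode $\mu^*$. Here $\ker\Lambda$ contains a complex line only if $\Lambda=0$. Let $\theta=2d_g(\mu,\cdot)$ be the colatitude and $\Delta_1$ the Laplacian of the unit sphere. For $\theta>0$ define

$$\kappa=\frac{\pi-\theta}{\sin\theta},\qquad W=\frac{16}{3\pi}\Delta_1^2\kappa.$$

Both functions are smooth away from $\mu$.

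**Theorem 4.1.** *The function $W$ is strictly positive. If $k=3$, $\mu$ is an intrinsic mean of $Q$, $(D_c)$ holds and $\Lambda=0$, then*

$$c\ \ge\ 1+\frac3{2\pi}\int\big(F-F(\mu)\big)W\,d\sigma,\tag{4.1}$$

*and the integral is positive unless $Q=\sigma$. In particular, if such a $Q\neq\sigma$ has a continuous density near $\mu^*$, then its density at $\mu^*$ strictly exceeds the uniform one.*

*Proof.* In the variable $y=\cos^2(\theta/2)$,

$$\kappa=\sum_{l\ge0}\frac{l!}{(3/2)_l}\,y^l,\qquad\Delta_1\sum_la_ly^l=\sum_l(l+1)\big[(l+1)a_{l+1}-la_l\big]y^l,$$

where $(\cdot)_l$ is the rising factorial. The coefficients of $\Delta_1\kappa$ are therefore $(l+2)!/(2(3/2)_{l+1})$. They are positive and increasing, so those of $\Delta_1^2\kappa$ are positive. Thus $W>0$.

Next let $t=\cos\theta$. Denote by $\kappa_l$ and $G_l$ the $\sigma$-integrals of $\kappa$ and of $h_\mu=(\pi^2-\theta^2)/4$ against the Legendre polynomial $P_l(t)$. We have $\kappa_0=\pi^2/4$, $\kappa_1=1$, and

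$$\frac d{dt}\big((1-t^2)\kappa\big)=1-t\kappa,\qquad\frac{dh_\mu}{dt}=\frac{\kappa(-t)}2.$$

Integration by parts and the Legendre recurrences give, for $l\ge1$,

$$(l+1)^2\kappa_{l+1}=l^2\kappa_{l-1},\qquad G_l=\frac{(-1)^{l+1}\kappa_{l-1}}{2(l+1)^2}.$$

Hence $l^2\kappa_{l-1}\kappa_l=\pi^2/4$, and

$$l^2(l+1)^2\kappa_lG_l=(-1)^{l+1}\pi^2/8,\qquad l\ge1.\tag{4.2}$$

Let $\mathcal W$ be $\frac{16}{3\pi}\Delta_1^2\kappa$ taken in the sense of distributions, with respect to $\sigma$. By (4.2), its convolution with the kernel $h_z(p)$ is $\frac{2\pi}3(1-\delta_{\mu^*})$. Now $\mathcal W$ is smooth away from $\mu$, and $h_z$ is smooth near $\mu$ for $z\ne\mu^*$. Consequently

$$\mathcal W(h_z)=2\pi/3,\qquad z\ne\mu^*.\tag{4.3}$$

As $\tau\downarrow0$, the $\sigma$-density of $W_\tau$ increases to $W_0=\frac32\sin^{-5}(\theta/2)$. Both $W_0$ and $W$ equal $48\theta^{-5}+O(\theta^{-3})$. Let $\varphi$ be continuous on the sphere and smooth near $\mu$, and let $\bar\varphi$ be its average under rotations about $\mu$. There is a constant $c_0$, independent of $\varphi$, such that

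$$\lim_{\tau\to0}L_\tau\varphi=\mathcal W(\varphi)+\int\big(\bar\varphi-\varphi(\mu)\big)(W_0-W)\,d\sigma+c_0\Delta\varphi.\tag{4.4}$$

To see this, note that both sides depend only on $\bar\varphi$ and vanish on constants. If $\bar\varphi=O(\theta^4)$, both equal $\int\bar\varphi\,W_0\,d\sigma$. By linearity it remains to treat $\varphi=\cos(\theta/2)$. For this function the limit exists by (2.9), and $\Delta\varphi\ne0$, so (4.4) defines $c_0$.

Apply (4.4) to $h_X$ and take expectations. The derivative bounds in Proposition 2.1 give $|\bar h_z-h_z(\mu)|=O(\theta^2/|z_0|)$, which justifies Fubini's theorem. Using (4.3) and $E\Delta h_X=-\mathrm{tr}\,\Lambda=0$, we get

$$E\lim_{\tau\to0}J_\tau(X)=\frac{2\pi}3-\int\big(F-F(\mu)\big)(W_0-W)\,d\sigma.$$

Let $\tau\to0$ in (2.11), where now $\lambda=0$. Since $J_\tau\ge0$, Fatou's lemma applies to both terms on the right. With (2.12) and $\bar x=2/3$, this gives (4.1).

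If the integral in (4.1) vanishes, then $F$ is constant. By (4.2) no $G_l$ vanishes, so $Q=\sigma$. □

*Remark 4.1.* By Proposition 2.6, the constant $1$ in (4.1) cannot be increased. After rescaling, the theorem applies to directional data on $S^2$.

## 5. APPLICATION TO THE SAMPLE MEAN

Let $\mu_n$ be a measurable choice of intrinsic mean of the empirical distribution of $n$ iid observations from $Q$. Decompose $v_n=\exp_\mu^{-1}\mu_n$ as $v_n^V+v_n^\perp$, where $V=\ker\Lambda$. Let $Z\sim N(0,\Sigma)$, and let $\Lambda^+$ be the Moore–Penrose inverse of $\Lambda$.

**Theorem 5.1.** *Suppose $\mu$ is the unique intrinsic mean of $Q$ and $(D_c)$ holds with $c<c_*$. Then $\dim V^\perp\ge k-2$, and there is a $C^1$ map $\chi$ from a neighborhood of $0$ in $V$ to $V^\perp$, with $\chi(0)=0$ and $D\chi(0)=0$, such that*

$$\sqrt n\,\big(v_n^\perp-\chi(v_n^V)\big)\xrightarrow{\mathcal L}\Lambda^+Z.\tag{5.1}$$

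*For the smooth examples of Theorem 3.1 with $j\ge1$, $\Sigma$ is nonsingular and, for some $a>0$,*

$$\big(n^{1/6}v_n^V,\ n^{1/2}v_n^\perp\big)\xrightarrow{\mathcal L}\big((4a)^{-1/3}|Z^V|^{-2/3}Z^V,\ \Lambda^+Z\big).\tag{5.2}$$

*Proof.* We start from

$$\sqrt n\,\nabla\tilde F(v_n)\xrightarrow{\mathcal L}Z,\qquad\tilde F=F\circ\exp_\mu.\tag{5.3}$$

This is a case of a general theorem of Nakabayashi [11], and here it has a short proof. The uniform law of large numbers gives $v_n\to0$ almost surely. A sample mean is not on the cut locus of an observation $z$, since at such a point $d_g^2(\cdot,z)$ has directional derivative $-\pi|\langle v,z\rangle|$ along both $v$ and $-v$. So the empirical average of $\psi_v(z)=\nabla_vd_g^2(\exp_\mu v,z)$ vanishes at $v=v_n$.

The bounds in Proposition 2.1 give, for small $v,v'$,

$$|\psi_v(z)-\psi_{v'}(z)|\le C\min\big\{1,\ |v-v'|/|\langle\exp_\mu v,z\rangle|\big\}.$$

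The supremum of the right side over $|v'-v|\le\epsilon$ has $L^2(Q)$ norm $O(\sqrt\epsilon)$, uniformly in $v$. Thus the class $\{\psi_v\}$ is $L^2$-continuous and has polynomial bracketing numbers. Now (5.3) follows from [15, Theorem 19.5 and Lemma 19.24].

The bound on $\dim V^\perp$ is Theorem 2.2. By the implicit function theorem, the $V^\perp$-component of $\nabla\tilde F$ vanishes near $0$ exactly on the graph of a map $\chi$ as described. That component equals $(\Lambda+o(1))(v^\perp-\chi(v^V))$, so (5.3) gives (5.1).

In the examples $Q$ has a density, so $\Sigma$ is nonsingular. The symmetries fixing $V$ force $\chi=0$, whence $v_n^\perp=O_P(n^{-1/2})$. By the Taylor expansion (3.3) for the normalized measure, the $V$-component of $\nabla\tilde F(v)$ is

$$4a|v^V|^2v^V+O(|v^V|^5)+o(|v^\perp|).$$

Substituting this in (5.3) and inverting the cubic term gives (5.2). □

## REFERENCES

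[1] B. Afsari, Riemannian $L^p$ center of mass: existence, uniqueness, and convexity, *Proc. Amer. Math. Soc.* **139** (2011), 655–673.

[2] A. Bhattacharya and R. Bhattacharya, Statistics on Riemannian manifolds: asymptotic distribution and curvature, *Proc. Amer. Math. Soc.* **136** (2008), 2959–2967.

[3] R. Bhattacharya and V. Patrangenaru, Large sample theory of intrinsic and extrinsic sample means on manifolds. II, *Ann. Statist.* **33** (2005), 1225–1259.

[4] S.-Y. A. Chang and M. d. M. González, Fractional Laplacian in conformal geometry, *Adv. Math.* **226** (2011), 1410–1432.

[5] B. Eltzner, Geometrical smeariness – a new phenomenon of Fréchet means, *Bernoulli* **28** (2022), 239–254.

[6] B. Eltzner and S. F. Huckemann, A smeary central limit theorem for manifolds with application to high-dimensional spheres, *Ann. Statist.* **47** (2019), 3360–3381.

[7] S. Helgason, *Groups and Geometric Analysis*, Academic Press, Orlando (1984).

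[8] T. Hotz and S. Huckemann, Intrinsic means on the circle: uniqueness, locus and asymptotics, *Ann. Inst. Statist. Math.* **67** (2015), 177–193.

[9] T. Hotz, H. Le and A. T. A. Wood, Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds, *Probab. Theory Related Fields* **189** (2024), 1219–1246.

[10] D. G. Kendall, Shape manifolds, Procrustean metrics, and complex projective spaces, *Bull. London Math. Soc.* **16** (1984), 81–121.

[11] Y. Nakabayashi, Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means, arXiv:2610.28301 (2026).

[12] S. Pal, Sharp support thresholds for smeariness of absolutely continuous measures on spheres, arXiv:2606.02144 (2026).

[13] D. Tran, Behavior of Fréchet mean and central limit theorems on spheres, arXiv:1911.01985 (2019).

[14] D. Tran, B. Eltzner and S. Huckemann, Smeariness begets finite sample smeariness, arXiv:2103.00469 (2021).

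[15] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge Univ. Press (1998).
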